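\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\acs}{\mathcal{A}}
\newcommand{\ins}{\mathcal{N}}
\newcommand{\ch}[1]{\mathcal{C}(#1)}
\newcommand{\wreg}{\mathcal{R}}
\newcommand{\indi}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{EditEFG}}
\newcommand{\track}{\textsc{TrackEFG}}

\title{The Price of Editing a Strategy in an Extensive-Form Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the extensive-form bandit problem when the comparator changes by \emph{edits}, each of which alters its action at one information set. A learner pays price $P$ if its regret over $T$ trials against $M$ edits is $\sqrt{PMT}$. Treating each edit as a switch of the whole strategy gives a price of about $A$, the total number of the learner's actions. With unlimited computation the price falls to about $X$, the largest number of leaves reachable under one environment. We ask what it is in polynomial time. We give a polynomial-time algorithm for all games whose price is $\tilde{\mathcal{O}}(A^{5/6})$ when $X$ is bounded, and $\tilde{\mathcal{O}}(A^{3/4})$ if also the depth is two. On a family of depth-two games, under the planted clique conjecture and against adaptive adversaries, we find a threshold at $X=\sqrt{A}$. Below it our algorithm improves polynomially on $A$. Above it every polynomial-time learner pays $\Omega(A)$, so an edit costs as much as a switch for purely computational reasons. A super-polylogarithmic gap remains against oblivious adversaries if there are pseudorandom functions in $\mathsf{ACC}^0$.
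\end{abstract}

\section{Introduction}

In the extensive-form bandit problem a learner plays a perfect recall game on each of $T$ trials. It sees only the information sets (\emph{infosets}) that it passes through and its final loss. Pasteris, Savani and Turocy \cite{PST} recently gave an algorithm, \track, whose regret against a sequence of strategies with $K$ switches is $\tilde{\mathcal{O}}(\sqrt{HAKT})$ after tuning. Here $A$ is the total number of the learner's actions and $H$ is the depth of the game.

A strategy consists of one decision for each infoset, and $K$ takes no account of how many of these decisions change. A card player who keeps revising whether to enter a hand, but always plays the same way once in it, is counted as adopting a new strategy every time. We therefore count \emph{edits}. For a sequence $\sigma$ of pure strategies let:
\[
M(\sigma):=\sum_{t\in[T-1]}|\{v\,|\,\sigma_{t+1}(v)\neq\sigma_t(v)\}|
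\]
where $v$ ranges over the learner's infosets. If a learner's worst-case regret against sequences with at most $M$ edits is $\sqrt{PMT}$ then we call $P$ its \emph{price}. In this introduction we take $M\geq A$, so that the cost of learning the initial strategy can be ignored. The bound of \track\ gives a price of $\tilde{\mathcal{O}}(HA)$. Is an edit cheaper than a switch?

The answer depends on running time. Let $X$ be the largest number of leaves reachable when the opponents' behaviour is fixed, and $Y$ the largest number of infosets reachable when the learner's pure strategy is fixed. Standard arguments show that with unlimited computation the price is essentially $X$, which can be constant in arbitrarily large games. Our first main result is a polynomial-time algorithm \alg\ whose price is:
\[
\tilde{\mathcal{O}}\left(H^{5/4}X\sqrt{Y}A^{1/3}\right)\text{ in every game}~~~~~,~~~~~\tilde{\mathcal{O}}\left(X\sqrt{Y}A^{1/4}\right)\text{ when }H\leq2\,.
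\]
For bounded $X$ these are $\tilde{\mathcal{O}}(A^{5/6})$ and $\tilde{\mathcal{O}}(A^{3/4})$.

Our second main result is a lower bound for all polynomial-time learners, against an adaptive adversary and assuming the planted clique conjecture. It concerns the card player's game: the learner folds or enters, and on entering it is shown one of $N$ infosets, each with $B+1$ actions. For $B=\Theta(A^\beta)$ the exponents of $A$ in the price are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $0\leq\beta<1/2$ & $1/2\leq\beta\leq1$\\\hline
Optimum with unlimited computation & $\beta$ & $\beta$\\
Lower bound in polynomial time & $1/2+\beta$ & $1$\\
Upper bound of \alg & $3/4+\beta/2$ & $1$\\
Upper bound of \track & $1$ & $1$
\end{tabular}
\end{center}
So in these games the exponent of \track\ can be improved in polynomial time if and only if $\beta<1/2$. At $\beta=1/2$ the bound of \track\ is, up to subpolynomial factors, the best attainable in polynomial time, although its price is $\sqrt{A}$ times the minimax price. For oblivious adversaries, the setting of \cite{PST}, we prove a smaller but super-polylogarithmic gap from a cryptographic assumption.

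We do not determine the optimal exponent when $\beta<1/2$, nor whether the gap is polynomial for oblivious adversaries. Also, \alg\ is tuned using $M$ and is far slower than \track.

\subsection{Related Work}

Static regret in the extensive-form bandit problem is treated in \cite{Kozuno,Bai,Fiegel}. Switching regret originates in \cite{HW} and was brought to bandits in \cite{Auer}. The work \cite{Zhang} recently removed the need to know the number of switches for multi-armed bandits with an oblivious adversary. With a single infoset edits and switches coincide, so our question does not arise there. In general games the best previous polynomial-time guarantee for edits that we know of is the one implied by \cite{PST}. Bounds in terms of sequence-form path length do not help, since one edit at the root can change $\Omega(Y)$ coordinates of the sequence form. The bound of \cite{PST} is stated for oblivious adversaries. On the games in the table Theorem \ref{algth} gives the same bound against adaptive ones.

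An edited strategy can leave a subtree and later return with its old plan, so our problem is related to tracking with long-term memory \cite{BW,Zheng}. The closest hardness result is that of Assos, Brahmbhatt and Hazan \cite{ABH}. They use the hypergraphic planted clique conjecture to prove a computational gap for tracking a small set of comparators in online convex optimisation. Earlier, \cite{ACLR} proved a planted clique lower bound for online local learning, and we follow them in treating a group of vertices as the choices at one decision. Both works have full information. Our lower bound comes from the cost of exploration: as in apple tasting \cite{HLL}, the adversary repeats an offer until the learner pays to inspect it. Conditioning on the neighbourhood of a clique vertex is a standard device, see \cite{Alon,HS}. Our oblivious lower bound embeds the multiparty protocol of \cite{HG} in a game tree.

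\alg\ combines counterfactual regrets \cite{CFR}, regret matching \cite{HM}, implicit exploration \cite{Kocak,Neu} and the \textsc{Prod} update \cite{CMS}. It plays so that no test in a fixed family can make much profit, which is the idea of defensive forecasting \cite{VTS}. The work \cite{Noarov} uses a related idea in extensive-form games with full information. What we add is a family of tests on \emph{pairs} of time intervals, truncated so that they can be afforded under bandit feedback.

\subsection{Definitions}

We write $[i]:=\{1,\ldots,i\}$ and let $\indi{\cdot}$ be the indicator of a predicate. An \emph{interval} is a non-empty set of consecutive elements of $[T]$. Every node of a tree is its own ancestor and its own descendant. Let $\operatorname{clip}(z)$ be the point of $[-1,1]$ nearest to $z$.

\section{The Game}

We use the one-sided description of \cite{PST}. The game is a finite tree with root $r$, in which a node $v$ has children $\ch{v}$ and parent $p(v)$. Each internal node is an infoset (in $\ins$) or an action (in $\acs$). The root is an infoset, the children of an infoset are actions, and the children of an action are infosets or leaves. Each leaf carries a loss in $[0,1]$. We assume that every infoset $v$ has $B_v:=|\ch{v}|\geq2$.

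A \emph{strategy} selects a child of every infoset and an \emph{environment} selects a child of every action. A strategy $\sigma'$ and an environment $\mu$ determine a root-to-leaf path, and $\Lambda(\sigma',\mu)$ is the loss at its end. A \emph{policy} $\pi$ gives a probability distribution over the children of every infoset. A node is \emph{reachable} under a strategy, or under an environment, if the path to it agrees with the selections of that strategy or environment.

Let $A:=|\acs|$ and let $H$ be the largest number of actions on a root-to-leaf path. Let $X$ be the largest number of leaves reachable under an environment. Let $Y$ be the largest number of actions (equivalently, infosets) reachable under a strategy. Since $B_v\geq2$, we have $H<X$, and at most $2X$ actions are reachable under any environment.

For $N,B\geq1$ the game $\mathcal{G}_{N,B}$ is as follows. The root has two actions, \emph{fold} and \emph{enter}. The children of \emph{enter} are $N$ infosets, each with actions numbered $0,1,\ldots,B$. Every action other than \emph{enter} has three leaves as children, with losses $0$, $1/4$ and $1$. In this game:
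\[
H=2~~~~~,~~~~~X=B+2~~~~~,~~~~~Y=N+1~~~~~,~~~~~A=N(B+1)+2\,.
\]

\section{The Problem and Results}

The learner is given the tree, $T$ and an integer $M\geq1$. On trial $t$ the adversary picks an environment $\mu_t$. The learner then plays against $\mu_t$, seeing each infoset that it reaches and finally its loss $\ell_t$. The adversary is \emph{adaptive}, meaning that $\mu_t$ may depend on the earlier trials, unless we call it \emph{oblivious}. For a sequence $\sigma$ of strategies, fixed before play begins, let:
\[
R(\sigma):=\sum_{t\in[T]}\left(\ell_t-\Lambda(\sigma_t,\mu_t)\right)\,.
\]
Let $\wreg$ be the supremum of $\E[R(\sigma)]$ over all adversaries and all $\sigma$ with $M(\sigma)\leq M$. The learner's price is $\wreg^2/(MT)$. A learner is \emph{efficient} if it runs in time polynomial in $T$ and the size of the tree.

We first record what is possible with unlimited computation.

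\begin{theorem}\label{statth}
In every game some learner has $\wreg\leq\sqrt{2X(M+|\ins|)T\ln(AT)}$. Conversely, suppose that $T\geq MX$ and that every action with a leaf child has leaf children with losses $0$ and $1$. Then every learner has price $\Omega(X/\ln X)$, even against oblivious adversaries.
\end{theorem}

\begin{proof}
See Section \ref{statsec}.
\end{proof}

Let $\alpha:=1/4$ if $H\leq2$ and $\alpha:=1/3$ otherwise, and define $\Gamma:=\min\{Y,\sqrt{Y}A^{\alpha}\}$.

\begin{theorem}\label{algth}
\alg\ is efficient and in every game it has:
\[
\wreg\in\mathcal{O}\left(\sqrt{H^{5/4}X\Gamma\,(M+\sqrt{A})\,T\ln(AT)}\right)\,.
\]
\end{theorem}

\begin{proof}
See Section \ref{algsec}.
\end{proof}

Let $G(n,1/2)$ be a uniformly random graph on $n$ vertices, and let $G(n,1/2,k)$ be the same with a clique added on $k$ uniformly random vertices. The \emph{advantage} of a circuit in distinguishing two distributions is the difference between its acceptance probabilities.

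\begin{conjecture}[Planted clique]\label{pc}
For all $\epsilon>0$ and $k=k(n)\leq n^{1/2-\epsilon}$, polynomial-size circuits have advantage $o(1)$ in distinguishing $G(n,1/2)$ from $G(n,1/2,k)$.
\end{conjecture}

\begin{theorem}\label{hardth}
There is an absolute constant $c>0$ for which Conjecture \ref{pc} implies the following. Fix $\epsilon,d>0$ and an efficient learner. In every game $\mathcal{G}_{N,B}$ with $A$ large enough, and for all $M\geq A$ and $MA^3\leq T\leq A^d$, the learner's price is at least:
\[
c\min\{A,XA^{1/2-\epsilon}\}\,.
\]
\end{theorem}

\begin{proof}
See Section \ref{hardsec}.
\end{proof}

Substituting $X=\Theta(A^\beta)$ and $Y=\Theta(A^{1-\beta})$ into these three theorems gives the table in the introduction, for $M$ and $T$ in the range of Theorem \ref{hardth}.

For oblivious adversaries we use $\mathsf{ACC}^0$, the class of polynomial-size constant-depth circuits with AND, OR, NOT and counting gates of a fixed modulus.

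\begin{conjecture}\label{prf}
There are random functions $f_n:\{0,1\}^n\to\{0,1\}$, computed by $\mathsf{ACC}^0$ circuits with a common depth, modulus and size bound, such that circuits of size $2^{\mathcal{O}(n)}$ have advantage $o(1)$ in distinguishing the truth table of $f_n$ from a uniformly random one.
\end{conjecture}

By the scaling argument of \cite{RR}, this holds if $\mathsf{ACC}^0$ contains subexponentially secure pseudorandom functions. A candidate is proposed in \cite{BIPSW}.

\begin{theorem}\label{oblth}
Assume Conjecture \ref{prf}. There are a constant $c$ and a sequence of games with $A\to\infty$ and $X\leq\exp((\ln\ln A)^c)$, together with $M\geq A$ and $T\leq A^2$, on which every efficient learner eventually has price at least $A^{1/(\ln\ln A)^c}$ against oblivious adversaries.
\end{theorem}

\begin{proof}
See Section \ref{oblsec}.
\end{proof}

\section{The Algorithm}

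\alg\ estimates the regret of each action on each trial and maintains a family of \emph{tests} which bet on these estimates. The important tests bet that the pattern of regret seen in one interval will recur in a later one. Since no test is allowed to make much profit, the patterns of different intervals have little positive correlation. A plan that the comparator keeps returning to then cannot be well aligned with many of them.

We set:
\[
L:=\ln(2A^2T^4)~~~~~,~~~~~\eta:=\sqrt{\frac{L\Gamma(M+\sqrt{A})}{H^{3/4}XT}}~~~~~,~~~~~\gamma:=17H\eta\,.
\]

On trial $t$ the learner plays according to a policy $\pi_t$ defined below. For $v\in\ins\cup\acs$ let $q_t(v)$ be the product of $\pi_t(a)$ over the actions $a$ that are ancestors of $v$. Let $v_{t,1},\ldots,v_{t,d_t}$ be the infosets visited on trial $t$ and $b_{t,1},\ldots,b_{t,d_t}$ the actions taken. After the trial we compute:
\[
\Theta_t:=\sum_{i\in[d_t]}\left(\frac{B_{v_{t,i}}}{q_t(v_{t,i})}+\frac{1}{q_t(b_{t,i})}\right)~~~~~,~~~~~\tilde{\ell}_t:=\frac{1+\ell_t}{1+\gamma\Theta_t}\,.
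\]
For each $i\in[d_t]$, writing $v=v_{t,i}$ and $b=b_{t,i}$, and for each $a\in\ch{v}$, we set:
\[
g_t(a):=\eta\tilde{\ell}_t\left(\frac{1}{q_t(v)}-\frac{\indi{a=b}}{q_t(b)}\right)~~~~~,~~~~~\nu_t(a):=\frac{\eta^2}{(q_t(v)+\gamma B_v)(q_t(a)+\gamma)}\,.
\]
For all other actions $g_t(a):=\nu_t(a):=0$. The vector $g_t$ is the regret estimate, and we measure its noise by:
\[
c_t(a):=g_t(a)^2+\nu_t(a)\,.
\]
For an interval $I$ and an action $a$ define:
\[
\phi_{I,t}(a):=\indi{t\in I}\,\Big\llbracket\sum_{s\in I\,:\,s<t}c_s(a)<L\Big\rrbracket~~~~~,~~~~~Z_I(a):=\sum_{t\in I}\phi_{I,t}(a)g_t(a)\,.
\]
So $Z_I(a)$ adds up the estimates for $a$ during $I$ until their total noise reaches $L$.

List the actions in depth-first preorder and call a non-empty set of consecutive actions a \emph{range}. Note that the actions descending from any given action form a range. A test is a sequence $h$ of vectors $h_t\in[-1,1]^{\acs}$ in which $h_t$ is known before trial $t$. We use the following tests:
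\begin{itemize}
\item For each interval $I$, action $a'$ and choice of sign, the \emph{single test}:
\[
h_t(a):=\pm\indi{t\in I}\indi{a=a'}\,.
\]
\item For each range $P$ and intervals $I,J$ with $\max I<\min J$, the \emph{pair test}, which is zero for $t\notin J$ and otherwise is:
\[
h_t(a):=\frac{\indi{a\in P}\phi_{J,t}(a)}{\sqrt{H|P|}}\operatorname{clip}\left(\frac{Z_I(a)}{3L}\right)\,.
\]
\end{itemize}
There are at most $2AT^2+A^2T^4\leq e^L$ tests. Before trial $t$ we compute the \emph{wealth} of each test and the total bet:
\[
W_t(h):=\prod_{s<t}\left(1+\ip{h_s}{g_s}\right)~~~~~,~~~~~w_t:=\sum_hW_t(h)h_t\,.
\]
At each infoset $v$ we define $\pi_t$ on $\ch{v}$ as follows:
\begin{itemize}
\item If $w_t$ has a positive entry in $\ch{v}$ then $\pi_t(a)$ is proportional to $\max\{w_t(a),0\}$.
\item Otherwise, if it has a negative entry in $\ch{v}$ then $\pi_t(a)$ is proportional to $|w_t(a)|$.
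\item Otherwise $\pi_t$ is uniform.
\end{itemize}

Each trial takes polynomially many arithmetic operations. To keep bit lengths polynomial one can take rational parameters, round $\sqrt{H|P|}$ up to an integer and round $w_t$ to multiples of $1/T$. The total wealth in Lemma \ref{testlem} then grows by at most $1$ over all trials, and only the constants below change.

\section{Analysis}

\subsection{The Upper Bound}\label{algsec}

Here we prove Theorem \ref{algth}. Fix an adversary and a sequence $\sigma$ with $M(\sigma)\leq M$. Let $\acs^\dag_t$ and $\acs^*_t$ be the sets of actions reachable under $\sigma_t$ and under $\mu_t$ respectively. Both $g_t$ and $c_t$ vanish outside $\acs_t^*$. Let $\E_t$ denote expectation given the first $t-1$ trials and $\mu_t$. Directly from the definitions:
\begin{equation}\label{bounded}
\|g_t\|_1\leq\eta\tilde{\ell}_t\Theta_t\leq\frac{2\eta}{\gamma}\leq\frac12~~~~~,~~~~~c_t(a)\leq\frac14+\frac{\eta^2}{\gamma^2}\leq1\,.
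\end{equation}

\begin{lemma}\label{testlem}
Every test $h$ satisfies:
\[
\sum_{t\in[T]}\ip{h_t}{g_t}\leq L+\sum_{t\in[T]}\ip{h_t}{g_t}^2\,.
\]
\end{lemma}

\begin{proof}
If $v$ is visited on trial $t$ and $b$ is taken there, then the contribution of $\ch{v}$ to $\ip{w_t}{g_t}$ is:
\[
\frac{\eta\tilde{\ell}_t}{q_t(v)}\left(\sum_{a\in\ch{v}}w_t(a)-\frac{w_t(b)}{\pi_t(b)}\right)\,.
\]
In the first case of the definition of $\pi_t$ we have $w_t(b)/\pi_t(b)=\sum_{a\in\ch{v}}\max\{w_t(a),0\}$. In the other two we have $w_t(b)/\pi_t(b)=\sum_{a\in\ch{v}}w_t(a)$. Hence $\ip{w_t}{g_t}\leq0$.

The total wealth changes by $\ip{w_t}{g_t}$ on trial $t$, so it never exceeds $e^L$. All wealths are positive by \eqref{bounded}, so $\ln W_{T+1}(h)\leq L$. The result follows since $\ln(1+z)\geq z-z^2$ for $z\geq-1/2$.
\end{proof}

\begin{lemma}\label{varlem}
For every vector $u\in\mathbb{R}^{\acs}$ known before trial $t$ we have:
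\[
\E_t[\ip{u}{g_t}^2]\leq16H\sum_{a\in\acs}u(a)^2\,\E_t[\nu_t(a)]\,.
\]
Also $\E_t[c_t(a)]\leq17\eta^2/(q_t(a)+\gamma)$ for all $a\in\acs$.
\end{lemma}

\begin{proof}
We first show that for every infoset $v$:
\begin{equation}\label{local}
\E_t\Bigg[\Bigg(\sum_{a\in\ch{v}}u(a)g_t(a)\Bigg)^2\Bigg]\leq16\sum_{a\in\ch{v}}u(a)^2\,\E_t[\nu_t(a)]\,.
\end{equation}
We may assume that $v$ is visited with positive probability, which is then $q_t(v)$. Let:
\[
D:=q_t(v)+\gamma B_v=\sum_{a\in\ch{v}}(q_t(a)+\gamma)~~~~~,~~~~~S:=\sum_{a\in\ch{v}}\frac{u(a)^2}{q_t(a)+\gamma}
\]
so that the right-hand side of \eqref{local} is $16\eta^2Sq_t(v)/D$.

Suppose that $b\in\ch{v}$ is taken. Then $\tilde{\ell}_t\leq2q_t(v)/D$ and $\tilde{\ell}_t\leq2q_t(b)/(q_t(b)+\gamma)$. By the Cauchy--Schwarz inequality $(\sum_{a\in\ch{v}}u(a))^2\leq SD$. So the square in \eqref{local} is at most:
\[
2\eta^2\tilde{\ell}_t^2\left(\frac{SD}{q_t(v)^2}+\frac{u(b)^2}{q_t(b)^2}\right)\leq\frac{8\eta^2}{D}\left(S+\frac{q_t(v)u(b)^2}{q_t(b)(q_t(b)+\gamma)}\right)\,.
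\]
Multiplying by $q_t(b)$ and summing over those $b$ with $q_t(b)>0$ gives \eqref{local}.

At most $H$ infosets contribute to $\ip{u}{g_t}$, so the first claim follows from \eqref{local} by Cauchy--Schwarz. Taking $u$ to be the indicator of $a$ in \eqref{local} gives $\E_t[c_t(a)]\leq17\E_t[\nu_t(a)]\leq17\eta^2/(q_t(a)+\gamma)$.
\end{proof}

For an interval $U$ define:
\[
\Phi_U:=\sum_{t\in U}\sum_{a\in\acs_t^\dag}(g_t(a)-c_t(a))\,.
\]
The next lemma shows that the downward bias of $\tilde{\ell}_t$ pays for the noise subtracted here.

\begin{lemma}\label{redlem}
We have:
\[
\E[R(\sigma)]\leq\frac{\E[\Phi_{[T]}]}{\eta}+8\gamma XT\,.
\]
\end{lemma}

\begin{proof}
Fix $t$. The set $\acs_t^\dag\cap\acs_t^*$ consists of the actions $a_1,\ldots,a_e$ taken when $\sigma_t$ is played against $\mu_t$. Let $q^\star:=q_t(a_e)$ and $\xi_0:=1$. Let $\xi_i:=1/q_t(a_i)$ if the learner takes $a_i$ and $\xi_i:=0$ otherwise. The parent of $a_{i+1}$ is visited exactly when $a_i$ is taken, so $g_t(a_i)=\eta\tilde{\ell}_t(\xi_{i-1}-\xi_i)$ and hence:
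\[
\sum_{a\in\acs_t^\dag}g_t(a)=\eta\tilde{\ell}_t-\eta\tilde{\ell}_t\xi_e\,.
\]
We have $\tilde{\ell}_t\geq1+\ell_t-2\gamma\Theta_t$ and $\E_t[\Theta_t]\leq2|\acs_t^*|\leq4X$, so:
\[
\E_t[\tilde{\ell}_t]\geq1+\E_t[\ell_t]-8\gamma X\,.
\]
When $a_e$ is taken we have $\ell_t=\Lambda(\sigma_t,\mu_t)$ and $\Theta_t\geq1/q^\star$. So, including when $q^\star=0$:
\[
\E_t[\tilde{\ell}_t\xi_e]\leq(1+\Lambda(\sigma_t,\mu_t))\frac{q^\star}{q^\star+\gamma}\leq1+\Lambda(\sigma_t,\mu_t)-\frac{\gamma}{q^\star+\gamma}\,.
\]
Since $q_t(a_i)\geq q^\star$ for all $i$, Lemma \ref{varlem} gives:
\[
\sum_{a\in\acs_t^\dag}\E_t[c_t(a)]\leq\frac{17H\eta^2}{q^\star+\gamma}=\frac{\eta\gamma}{q^\star+\gamma}\,.
\]
Together these give $\E_t[\Phi_{\{t\}}]\geq\eta(\E_t[\ell_t]-\Lambda(\sigma_t,\mu_t)-8\gamma X)$. Now sum over $t$.
\end{proof}

For an interval $I$ and an action $a$ let $\Delta_I(a):=\sum_{t\in I}(g_t(a)-c_t(a))$.

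\begin{lemma}\label{singlelem}
For every interval $I$ and action $a$ we have:
\[
\sum_{t\in I}\phi_{I,t}(a)c_t(a)\leq2L~~~~~,~~~~~|Z_I(a)|\leq3L~~~~~,~~~~~\Delta_I(a)\leq\min\{L,Z_I(a)\}\,.
\]
\end{lemma}

\begin{proof}
Applying Lemma \ref{testlem} to the single tests gives, for every interval $J$:
\begin{equation}\label{single}
\Big|\sum_{t\in J}g_t(a)\Big|\leq L+\sum_{t\in J}c_t(a)\,.
\end{equation}
In particular $\Delta_J(a)\leq L$. The trials with $\phi_{I,t}(a)=1$ form an initial subinterval $I'$ of $I$. By \eqref{bounded} we have $\sum_{t\in I'}c_t(a)\leq L+1\leq2L$, and so $|Z_I(a)|\leq3L$ by \eqref{single}. If $I'=I$ then clearly $\Delta_I(a)\leq Z_I(a)$. Otherwise $\sum_{t\in I'}c_t(a)\geq L$, and so:
\[
\Delta_I(a)=\Delta_{I'}(a)+\Delta_{I\setminus I'}(a)\leq(Z_I(a)-L)+L\,.\qedhere
\]
\end{proof}

Suppose the comparator uses the same set $F$ of actions in $m$ intervals. Lemma \ref{singlelem} bounds the cost of this by $Lm|F|$. The pair tests give a better bound when $F$ is large.

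\begin{lemma}\label{pairlem}
Let $P$ be a range, $F\subseteq P$, and $I_1,\ldots,I_m$ disjoint intervals, all deterministic. Then:
\[
\E\Bigg[\sum_{i\in[m]}\sum_{a\in F}\Delta_{I_i}(a)\Bigg]\leq10LH^{1/4}\sqrt{m|F|}\sqrt{|P|+m\sqrt{|P|}}\,.
\]
\end{lemma}

\begin{proof}
Let $h$ be the pair test for $P$ and intervals $I,J$. By Lemma \ref{singlelem} the clipping has no effect, so:
\[
\sum_{a\in P}Z_I(a)Z_J(a)=3L\sqrt{H|P|}\sum_{t\in[T]}\ip{h_t}{g_t}\,.
\]
By lemmas \ref{varlem} and \ref{singlelem}, and since $\nu_t\leq c_t$, we have:
\[
\E\Bigg[\sum_{t\in[T]}\ip{h_t}{g_t}^2\Bigg]\leq\frac{16}{|P|}\E\Bigg[\sum_{a\in P}\sum_{t\in J}\phi_{J,t}(a)\nu_t(a)\Bigg]\leq32L\,.
\]
Lemma \ref{testlem} then gives $\E[\sum_{a\in P}Z_I(a)Z_J(a)]\leq99L^2\sqrt{H|P|}$. Let $Z:=\sum_{i\in[m]}Z_{I_i}$. Expanding the square, and bounding the diagonal terms by Lemma \ref{singlelem}, we obtain:
\[
\E\Bigg[\sum_{a\in P}Z(a)^2\Bigg]\leq9L^2m|P|+99L^2m^2\sqrt{H|P|}\,.
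\]
By Lemma \ref{singlelem} the double sum in the statement is at most $\sum_{a\in F}Z(a)\leq\sqrt{|F|\sum_{a\in P}Z(a)^2}$. Jensen's inequality completes the proof.
\end{proof}

Call an interval $U$ a \emph{$k$-epoch} if fewer than $k$ edits occur between consecutive trials of $U$.

\begin{lemma}\label{epochlem}
There is a positive integer $k\leq\lceil\sqrt{A}\rceil$ such that every $k$-epoch $U$ has:
\[
\E[\Phi_U]\leq20LH^{1/4}k\Gamma\,.
\]
\end{lemma}

\begin{proof}
A $k$-epoch splits into at most $k$ intervals on which $\sigma$ is constant. We call these \emph{stretches}. There are three cases.
\begin{itemize}
\item Suppose $\Gamma=Y$. Take $k:=1$. Then $\Phi_U\leq LY$ by Lemma \ref{singlelem}.

\item Suppose $\Gamma=\sqrt{Y}A^{1/3}$. Take $k:=\lceil A^{1/3}\rceil$. Call an action \emph{unstable} if $\sigma_t$ selects it for some but not all $t\in U$. There are at most $2(k-1)$ unstable actions. Cut the list of actions just before and just after the descendants of each of them. This partitions $\acs$ into at most $4k$ ranges, and all actions in one such range $P$ have the same unstable ancestors.

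Let $F_P$ be the set of $a\in P$ for which every stable action that is an ancestor of $a$ is selected during $U$. On a stretch where all the unstable ancestors of $P$ are selected we have $\acs_t^\dag\cap P=F_P$. Let $m_P\leq k$ be the number of such stretches. On the other stretches $\acs_t^\dag\cap P$ is empty. Hence $\sum_Pm_P|F_P|\leq kY$. Also $\sum_P\sqrt{|P|}\leq\sqrt{4kA}$. Summing Lemma \ref{pairlem} over $P$ and applying Cauchy--Schwarz gives:
\[
\E[\Phi_U]\leq10LH^{1/4}\sqrt{kY}\sqrt{A+k\sqrt{4kA}}\leq20LH^{1/4}k\sqrt{Y}A^{1/3}
\]
where we used $A\leq kA^{2/3}$ and $\sqrt{4kA}\leq3A^{2/3}$.

\item Suppose $H\leq2$ and $\Gamma=\sqrt{Y}A^{1/4}$. Take $k:=\lceil\sqrt{A}\rceil$. Call an infoset \emph{special} if it is the root or is edited during $U$. On each stretch at most $\min\{k,Y\}\leq\sqrt{kY}$ actions of $\acs^\dag_t$ have a special parent. By Lemma \ref{singlelem} such actions contribute at most $Lk\sqrt{kY}\leq\sqrt{2}Lk\Gamma$ to $\Phi_U$.

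For $b\in\ch{r}$ let $P_b$ be the range of its descendants, $F_b$ the set of actions selected at its non-special children, and $m_b$ the number of stretches on which $b$ is selected. Then $\sum_bm_b\leq k$ and $|F_b|\leq Y$. By Lemma \ref{pairlem} and Cauchy--Schwarz the remaining actions contribute, in expectation, at most:
\[
10LH^{1/4}\sqrt{kY}\sqrt{A+k\sqrt{A}}\leq10\sqrt{2}LH^{1/4}k\Gamma\,.
\]
Since $11\sqrt{2}\leq20$ we have the result.\qedhere
\end{itemize}
\end{proof}

Partition $[T]$ from left to right into $k$-epochs, each as long as possible. Every epoch but the last, together with the step that follows it, contains at least $k$ edits. So there are at most $M/k+1$ epochs, and lemmas \ref{redlem} and \ref{epochlem} give:
\[
\E[R(\sigma)]\leq\frac{20LH^{1/4}\Gamma(M+\lceil\sqrt{A}\rceil)}{\eta}+136\eta HXT\,.
\]
Substituting the value of $\eta$ proves Theorem \ref{algth}.

\subsection{The Lower Bound}\label{hardsec}

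Here we prove Theorem \ref{hardth}. Decreasing $\epsilon$ strengthens the theorem, so assume $\epsilon<1/6$. Let $\delta:=1/800$ and $C:=NB$, noting that $C\leq A\leq4C$. We take $C$ to be large, and all limits are as $C\to\infty$. Define:
\[
\kappa:=\min\{N,\lfloor C^{1/2-\epsilon}\rfloor\}~~~,~~~m:=\left\lfloor\frac{\delta M}{4\kappa}\right\rfloor~~~,~~~Q:=\left\lfloor\kappa\sqrt{\frac{T}{2mNC}}\right\rfloor~~~,~~~D:=\left\lceil\frac{QC}{\kappa^2}\right\rceil\,.
\]
Since $M\geq C$ we have $m\geq\delta M/(8\kappa)$. Since $\kappa^3\geq N$ and $T\geq MC^3$ we have $Q\geq C$. It follows that:
\begin{equation}\label{params}
mQND\leq\frac{2mQ^2NC}{\kappa^2}\leq T~~~~~,~~~~~mQC\geq\frac12\sqrt{\frac{m\kappa^2BT}{2}}\geq\frac18\sqrt{\delta\kappa BMT}\,.
\end{equation}

A \emph{planted matrix} has $Q$ rows and has $C$ columns indexed by $[N]\times[B]$. It is drawn as follows. Independently, each row is \emph{marked} with probability $\theta_1:=\kappa/Q$ and each column with probability $\theta_2:=\kappa/C$. A cell is \emph{planted} if its row and column are both marked. Planted cells have entry $1$ and all other entries are independent fair bits. A planted cell in column $(j,b)$ is \emph{leading} if no column $(j,b')$ with $b'<b$ is marked.

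The adversary is given $m$ independent planted matrices, without their marks. It works through the matrices in order and through the rows of each in order. It spends $ND$ trials on a row, during which it sends \emph{enter} to each of the $N$ infosets $D$ times in a fixed order. Suppose the current row is $y$ and the current infoset is $j$. Then action $b\in[B]$ at $j$ stands for the cell $(y,(j,b))$, and we say that this cell is \emph{opened} when the learner first takes that action. The adversary chooses leaves as follows:
\begin{itemize}
\item An action that stands for a cell not yet opened has loss $0$ if the entry is $1$ and loss $1$ if the entry is $0$.
\item Every other action with leaf children has loss $1/4$.
\end{itemize}
On any trials left over at the end, all losses are $1/4$.

The comparator $\sigma$ enters exactly when the current row is marked. At infoset $j$ it selects the least $b$ for which column $(j,b)$ of the current matrix is marked, or $0$ if there is none. It does not change on leftover trials. So $\sigma$ depends only on the marks, and $M(\sigma)$ is at most twice the total number of marked rows and columns. Hence $\E[M(\sigma)]\leq4\kappa m\leq\delta M$, and the event $\mathcal{E}$ that $M(\sigma)\leq M$ has probability at least $1-\delta$.

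\begin{lemma}\label{openlem}
Suppose $\wreg\leq\delta^2mQC/5$. Then there is $i\in[m]$ with the following property. Choose a uniformly random \emph{target} cell of matrix $i$, and draw that matrix conditioned on the target being planted. With probability at least $1/4$ the learner opens the target and opens at most $\delta QC$ cells of matrix $i$.
\end{lemma}

\begin{proof}
We first work without the conditioning. In matrix $i$ let $O_i$ be the number of opened cells, $S_i$ the number of planted cells, and $V_i$ the number of leading cells that are never opened. We have $\E[S_i]=\kappa^2$ and $\E[S_i^2]\leq(\kappa^2+\kappa)^2\leq4\kappa^4$.

Condition on the marks and measure losses relative to $1/4$. The entry of an unplanted cell is independent of all that the learner sees before opening it. So opening an unplanted cell costs $1/4$ in expectation, opening a planted cell costs $-1/4$, and every other play costs $0$. The comparator's cost is never positive, and it is $-1/4$ on $D$ trials for each leading cell that is never opened. Hence:
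\[
4\,\E[R(\sigma)\,|\,\text{marks}]\geq\sum_{i\in[m]}\E[O_i-2S_i+DV_i\,|\,\text{marks}]\,.
\]
On $\mathcal{E}$ the left-hand side is at most $4\wreg$. Since $\kappa^2\leq Q$, for large $C$ we get:
\[
\sum_{i\in[m]}\E[(O_i+DV_i)\indi{\mathcal{E}}]\leq4\wreg+2m\kappa^2\leq\delta^2mQC\,.
\]
Choose an $i$ whose term is at most $\delta^2QC$. Then $\E[V_i\indi{\mathcal{E}}]\leq\delta^2\kappa^2$. By Markov's inequality the event $\mathcal{F}:=\mathcal{E}\cap\{O_i\leq\delta QC\}$ has probability at least $1-2\delta$.

Since $\theta_2\leq1/B$, the expected number of leading cells in matrix $i$ is at least $\kappa^2(1-\theta_2)^{B-1}\geq\kappa^2/e$. By Cauchy--Schwarz the complement of $\mathcal{F}$ contributes at most $2\kappa^2\sqrt{2\delta}$ to this expectation. So if $S_i'$ is the number of opened planted cells in matrix $i$ then:
\[
\frac{\E[S_i'\indi{O_i\leq\delta QC}]}{\kappa^2}\geq\frac1e-2\sqrt{2\delta}-\delta^2\geq\frac14\,.
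\]
Each of the $QC$ cells is planted with probability $\kappa^2/(QC)$, so the left-hand side is exactly the probability in the statement.
\end{proof}

We next show how to produce a matrix with a known planted cell from a graph whose clique is unknown. Let $s:=\lceil\ln C\rceil$, $n:=sC$ and $k:=2s\kappa$, so that $k\leq n^{1/2-\epsilon/2}$ for large $C$.

\begin{lemma}\label{embedlem}
There is a randomised polynomial-time map from graphs on $n$ vertices to $Q\times C$ binary matrices with a target cell, such that:
\begin{itemize}
\item On $G(n,1/2)$ the output is a uniform matrix and an independent uniform target, conditioned on the target having entry $1$.
\item On $G(n,1/2,k)$ the output is within total variation distance $o(1)$ of a uniform target and a planted matrix conditioned on that target being planted.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta:=k/n=2\theta_2\geq2\theta_1$. Choose the target $(y,z)$ uniformly and give it entry $1$. Fill the rest of row $y$ and column $z$ with fair bits. Independently, \emph{link} each other row that has a $1$ in column $z$, and each other column that has a $1$ in row $y$, with respective probabilities:
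\[
\frac{2\theta_1}{(1+\theta_1)\theta}~~~~~,~~~~~\frac{2\theta_2}{(1+\theta_2)\theta}\,.
\]
If more than $n/\sqrt{s}$ rows and columns are linked then cancel all links. Give the linked rows and columns distinct vertices, without looking at the graph. Where a linked row meets a linked column, enter $1$ if their vertices are adjacent and $0$ otherwise. Fill all remaining cells with fair bits. The first claim is immediate.

For the second claim we make three changes to the experiment, each of which costs $o(1)$ in total variation:
\begin{itemize}
\item Let the bits in column $z$ have mean $(1+\theta_1)/2$ and those in row $y$ have mean $(1+\theta_2)/2$. Their $\chi^2$-divergence from fair bits is at most $(1+\theta_1^2)^Q(1+\theta_2^2)^C-1\leq\exp(2\kappa^2/C)-1=o(1)$.
\item Let the vertices used belong to the clique independently with probability $\theta$. By \cite{DF}, the colour sequences of $j$ draws with and without replacement from an urn of $n$ balls in two colours are within total variation distance $4j/n$. So this costs at most $4/\sqrt{s}$.
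\item Never cancel the links, supplying further vertices of the same kind if needed. The expected number of links is at most $(Q\theta_1+C\theta_2)/\theta=C$, so by Markov's inequality this costs at most $1/\sqrt{s}$.
\end{itemize}
Now mark $y$, $z$ and all rows and columns that were given clique vertices. Each row other than $y$ is marked with probability:
\[
\frac{1+\theta_1}{2}\cdot\frac{2\theta_1}{(1+\theta_1)\theta}\cdot\theta=\theta_1
\]
and it then has a $1$ in column $z$. It has a $0$ there with probability $(1-\theta_1)/2$, so given that it is unmarked this entry is a fair bit. The same holds for columns with $\theta_2$, and all these rows and columns behave independently. Given the marks, row $y$ and column $z$, the other entries are $1$ on planted cells and independent fair bits elsewhere. This is the required distribution.
\end{proof}

Suppose that an efficient learner has $\wreg\leq\delta^2mQC/5$, and take $i$ from Lemma \ref{openlem}. Given a graph, we build matrix $i$ and its target by Lemma \ref{embedlem}, draw the other planted matrices ourselves, and simulate the learner against the adversary. We accept if the target is opened and at most $\delta QC$ cells of matrix $i$ are opened. Since $T\leq A^d$ this takes time polynomial in $n$.

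On $G(n,1/2,k)$ we accept with probability at least $1/4-o(1)$. A uniform target that is independent of the matrices would be accepted with probability at most $\delta$. On $G(n,1/2)$ we have such a target conditioned on an event of probability $1/2$, so we accept with probability at most $2\delta$. Fixing the random bits gives a polynomial-size circuit with advantage at least $1/5$.

By Conjecture \ref{pc} this cannot happen for arbitrarily large $A$. So for $A$ large enough, \eqref{params} gives:
\[
\wreg>\frac{\delta^2mQC}{5}\geq\frac{\delta^{5/2}}{40}\sqrt{\kappa BMT}\,.
\]
Since $A\leq4NB$ and $X\leq3B$ we have $\kappa B\in\Omega(\min\{A,XA^{1/2-\epsilon}\})$, which proves Theorem \ref{hardth}.

\subsection{Oblivious Adversaries}\label{oblsec}

Here we prove Theorem \ref{oblth}. We use the following theorem of Yao, Beigel and Tarui \cite{Yao,BT}. There is a constant $c_0\geq1$ such that, for large $n$, every value of $f_n$ can be written as $\psi(u(z))$. Here $\psi$ maps integers to bits and $u$ is a sum of at most $2^{(\log_2n)^{c_0}}$ conjunctions, each involving at most $(\log_2n)^{c_0}$ input bits.

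Let $k:=\lceil(\log_2n)^{c_0}\rceil+1$ and $Q:=2^{\lfloor n/k\rfloor}$. Split the input into $k$ equal blocks $z_1,\ldots,z_k\in[Q]$, fixing leftover bits to zero. Each conjunction misses some block. So $u=u_1+\cdots+u_k$, where $u_i$ does not depend on $z_i$ and takes values in $\{0,\ldots,2^k-1\}$.

The game has $k$ rounds. In each the learner names a number in $\{0,\ldots,2^k-1\}$, and between consecutive rounds the environment reveals an element of $[Q]$. After the last round the learner names a bit, and the environment chooses between a leaf with loss $0$ and a leaf with loss $1$. Let $T:=Q^k$ and $M:=(k+1)XQ^{k-1}$. We have:
\[
X=2^{k^2+1}~~~~~,~~~~~Q^{k-1}\leq A\leq M~~~~~,~~~~~\log_2A=(1+o(1))n\,.
\]
The trials run through all $z\in[Q]^k$ in lexicographic order, with $z_1$ changing fastest and $z_k$ slowest. On trial $z$ the environment reveals $z_1,\ldots,z_{k-1}$ in turn, and gives loss $0$ exactly when the learner's bit is $f_n(z)$. This adversary is oblivious.

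An infoset of round $i$ records the revealed values $z_1',\ldots,z_{i-1}'$. On trial $z$ the comparator selects there the number $u_i(z_1',\ldots,z_{i-1}',z_{i+1},\ldots,z_k)$. At a final infoset it selects $\psi$ of the sum of the numbers named, which is a choice that never changes. Its loss is $0$ on every trial. There are at most $XQ^{i-1}$ infosets in round $i$. Each is edited only when $(z_{i+1},\ldots,z_k)$ changes, which happens fewer than $Q^{k-i}$ times. So the comparator makes at most $kXQ^{k-1}\leq M$ edits.

Given any truth table, we can simulate an efficient learner against this adversary in time $2^{\mathcal{O}(n)}$ and output its loss on a uniformly random trial. For a uniform truth table the output has mean $1/2$, since no input is repeated. By Conjecture \ref{prf}, for all large $n$ some value of $f_n$ gives the learner an expected total loss of at least $T/4$. Its price is then at least:
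\[
\frac{T}{16M}=\frac{Q}{16(k+1)X}=2^{n/k-\mathcal{O}(k^2)}\,.
\]
Taking $c:=2c_0+1$ proves Theorem \ref{oblth}.

\subsection{Unlimited Computation}\label{statsec}

It remains to prove Theorem \ref{statth}. Both parts adapt arguments of \cite{Auer}.

A sequence with at most $M$ edits is determined by its first strategy and at most $M$ pairs of a later trial and an action. So there are $n\leq(AT)^{M+|\ins|}$ such sequences. Run exponential weights over them with a learning rate $\eta'$, drawing a sequence on each trial and playing its current strategy. Let $P_t$ be the total probability of the sequences whose current strategy agrees with the observed path. Give these the estimated loss $\ell_t/P_t$ and give the others $0$.

The estimates are unbiased and their weighted mean is $\ell_t$. Their weighted second moment is at most $1/P_t$, which has expectation at most $X$. The standard bound for exponential weights with non-negative losses gives $\wreg\leq(\ln n)/\eta'+\eta'XT/2$. Optimising $\eta'$ proves the first part.

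For the second part fix an environment $\mu$ with $X$ reachable leaves. By varying only the leaves chosen at their $X$ parents, the adversary can present any $X$-armed bandit problem with binary losses. Consider the strategy that selects, at each infoset, an action with the most $\mu$-reachable leaves below it. Any departure from this strategy at least halves the number of such leaves that remain. So each arm is played by a strategy that differs from it at no more than $\log_2X$ infosets, and a change of arm takes at most $2\log_2X$ edits.

Take $K:=\lceil M/(2\log_2X)\rceil$ segments of length $T':=\lfloor T/K\rfloor\geq X$, with zero loss on leftover trials. By \cite[Theorem 5.1]{Auer} there is a distribution of binary losses on which every $X$-armed bandit algorithm has expected regret at least $\sqrt{XT'}/20$ over $T'$ trials. Draw from it independently for each segment. Following the best arm of each segment takes at most $M$ edits, so:
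\[
\wreg\geq\frac{K\sqrt{XT'}}{20}\in\Omega\left(\sqrt{\frac{XMT}{\ln X}}\right)
\]
which completes the proof of Theorem \ref{statth}.

\end{document}
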